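# iPiaf: Inertial Proximal Algorithm with Faber Weights for Strongly Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a forward–backward algorithm with memory for inclusions $0\in F(x)+B(x)$, where $B$ is an arbitrary maximal monotone operator. Its coefficients come from the conformal map of a compact convex set $K$ in the open right half-plane. If $F$ is affine and its linear part has numerical range in $K$, the algorithm attains the rate $\rho(K)$ known for linear systems. No deterministic method based on evaluations of $F$ has a better dimension-free rate. The estimate allows for errors in $F$ and in the resolvent. If $F$ is Lipschitz and strongly monotone, and has at the solution a Jacobian with numerical range in $K$, a safeguarded version converges globally with every rate above $\rho(K)$. For a real interval, $\rho(K)$ is the rate $q$ stated for iPiasco by Ochs, Brox and Pock.

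For objectives $\varphi(Dx)+g(x)$ with smooth convex $\varphi$ and strongly convex $g$, we obtain a primal–dual algorithm that uses the proximal maps of both functions. With $k$ products by each of $D$ and $D^\top$, it reduces the distance to the minimizer by the factor $2q^k/(1+q^{2k})$. This dimension-free bound is exactly optimal among deterministic methods.

## 1 Introduction

Our starting point is the composite problem

$$\min_{x\in X}\ f(x)+g(x) \tag{1}$$

on a finite dimensional Euclidean space $X$. The function $f$ has convexity modulus $l\ge0$ and an $L$-Lipschitz gradient, with $L>l$. The function $g$ is proper and lower semi-continuous with convexity modulus $m\ge 0$, and $l+m>0$. Ochs, Brox and Pock [21] proposed the algorithm iPiasco,

$$x^{n+1}=\operatorname{prox}_{\alpha g}\big(x^n-\alpha\nabla f(x^n)+\beta(x^n-x^{n-1})\big).$$

Their main theorem [21, Theorem 1] states that, for twice continuously differentiable $f$, it converges linearly with rate $q+\varepsilon$ for every $\varepsilon>0$, where

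$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac{L+m}{l+m}. \tag{2}$$

They also ask for an estimate that tolerates inexact gradients and proximal maps.

Two obstacles have become clear since then. First, the statement fails for iPiasco itself. Its proof bounds a product of varying matrices through the spectral radii of the factors. For $g=0$ the algorithm is the Heavy-ball method, which can cycle [15], even on infinitely differentiable functions [13]. So the algorithm has to change. Second, if $f$ is accessible only through values and gradients, the best rate that holds uniformly over the class is $1-1/\sqrt\kappa>q$ [9, 24].

We prove the rate of [21] for a modified algorithm and strengthen the statement in three ways.

*No objective function is needed.* We replace $\nabla f$ by an operator $F$, $\partial g$ by any maximal monotone operator, and the interval of eigenvalues by a convex set $K\subset\mathbb C$ containing the numerical range of the Jacobian. The rate becomes a conformal invariant $\rho(K)$, with $\rho([l+m,L+m])=q$. For affine $F$ the bound is global and non-asymptotic (Theorem 1). It determines the minimax error of deterministic methods that evaluate $F$ within a factor 3 (Theorem 3). For Lipschitz, strongly monotone $F$, the rate $\rho(K)+\varepsilon$ holds from every starting point, and differentiability is needed only at the solution (Theorem 2).

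*Errors are allowed.* Theorem 1 contains explicit terms for errors in the forward step and in the backward step.

*For structured, non-quadratic $f$, the rate $q$ holds without $\varepsilon$.* Suppose that $f(x)=\varphi(Dx)+\frac l2\|x\|^2$, where $\varphi$ is convex with 1-Lipschitz gradient, $\|D\|^2\le L-l$, and the proximal map of $\varphi$ is available. Then the exact minimax error of deterministic methods is $2q^k/(1+q^{2k})$ (Theorem 4). No second derivatives are required.

## 2 Related Work

For (1), the best uniform rate with a gradient oracle is attained by the proximal versions, due to Upadhyaya et al. [24], of the triple momentum method [25] and of ITEM. They match the lower bound of Drori and Taylor [9]. For $g=0$ and $C^2$ functions, Van Scoy and Lessard [26] reach an asymptotic rate of about $1-\sqrt{2/\kappa}$ with fixed coefficients. Ways of carrying unconstrained rates over to projected or proximal gradient methods are studied in [4, 16]. Inexact accelerated proximal methods are analyzed in [22].

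For linear systems, that is, for affine $F$ and $B=0$, the role of conformal maps is classical. Manteuffel [18] treated ellipses, and Eiermann [11] combined Faber polynomials with the numerical range. The closest result to ours is Beckermann's inequality $\|P_n(A)\|\le2$ for the Faber polynomials of a convex set containing the numerical range of $A$ [3]. Theorem 1 reduces to it when $B=0$ and there are no errors. The positivity behind it, which we use in Lemma 3, goes back to Delyon and Delyon [8]. Azizian et al. [1] applied spectral shapes to unconstrained games. Shugart and Altschuler [23] used conformal maps to find optimal rates for unconstrained affine variational inequalities.

These arguments write the error as a polynomial in a matrix applied to the initial error, which is impossible once a nonlinear resolvent acts in every step. Our contribution is to arrange the resolvent steps so that the linear bound survives. The principle that a positive real linear system remains stable under monotone feedback is the passivity theorem of control theory [27]; see [15] for its use in optimization.

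With a general resolvent, the bounds known to us for Lipschitz, strongly monotone problems are linear in the condition number [17]. They improve when the operator is a gradient plus a small monotone part [7]. For $\varphi(Dx)+g(x)$, the primal–dual algorithm of Chambolle and Pock [5, 6] has the optimal order of complexity [28]. For $D=I$, Peaceman–Rachford splitting has rate $q$ [12]. We know of no earlier method that attains $q$ for general $D$, $\varphi$ and $g$.

## 3 Preliminaries

Let $B\colon X\rightrightarrows X$ be maximal monotone, and let $F$ be single-valued and defined at least on $\operatorname{dom}B$. We consider the problem

$$0\in F(x)+B(x). \tag{3}$$

We assume that it has a solution $x^*$ and put $s^*:=-F(x^*)\in B(x^*)$.

For $\gamma>0$, the *resolvent* $J_{\gamma B}=(I+\gamma B)^{-1}$ is firmly nonexpansive [2]:

$$\langle J_{\gamma B}w-J_{\gamma B}w',\,w-w'\rangle\ge\|J_{\gamma B}w-J_{\gamma B}w'\|^2 .$$

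In particular, $J_{\gamma B}$ and $I-J_{\gamma B}$ are nonexpansive. Also, $J_{\gamma B}(x^*+\gamma s^*)=x^*$.

Problem (1) is the case $F=\nabla f+mI$, $B=\partial g-mI$. There,

$$J_{\gamma B}(w)=\operatorname{prox}_{\frac{\gamma}{1-\gamma m}g}\Big(\frac{w}{1-\gamma m}\Big)\qquad\text{if }\gamma m<1. \tag{4}$$

The *numerical range* $W(A)$ of a linear map $A\colon X\to X$ is the set of values $\langle Av,v\rangle$, where $v$ ranges over the unit vectors of the complexification of $X$. It contains the eigenvalues of $A$, and it is their convex hull if $A$ is normal.

**Definition 1 (Shape and rate).** *A* shape *is a compact convex set $K\subset\mathbb C$ with more than one point, symmetric about the real axis, such that $\mu:=\min_{\lambda\in K}\operatorname{Re}\lambda>0$. Let*

$$\Lambda(t)=-\frac ct+c_0+c_1t+c_2t^2+\dots,\qquad c>0,$$

*be the conformal map of the unit disc onto $(\mathbb C\cup\{\infty\})\setminus K$. The* rate *$\rho=\rho(K)\in(0,1)$ is defined by $\Lambda(\rho)=0$.*

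The map exists and is unique by the Riemann mapping theorem. By symmetry, its coefficients are real. Symmetry and convexity give $\mu\in K$, and $\Lambda$ increases from $-\infty$ to $\mu$ on $(0,1)$. Hence $\rho$ is well defined. We write $\Delta:=\operatorname{diam}K$ and $R:=\max_{\lambda\in K}|\lambda|$.

The expansion

$$P(t,\lambda):=\frac{t\Lambda'(t)}{\lambda-\Lambda(t)}=\sum_{n\ge0}P_n(\lambda)t^n$$

defines real polynomials $P_n$ of degree $n$, with $P_0=1$. Up to the sign $(-1)^n$, they are the *Faber polynomials* of $K$. We need three more power series, with coefficients $a_n$, $b_n$ and $\chi_n$:

$$a(t):=-\frac{t\Lambda'(t)}{\Lambda(t)},\qquad b(t):=-\frac1{\Lambda(t)},\qquad \chi(t):=\frac1{t\Lambda'(t)} .$$

They satisfy $b=a\chi$, $a_n=P_n(0)$, $a_0=1$ and $b_0=\chi_0=0$.

We quote three facts from function theory. For (i) and (ii), see [10, Chapter 2]. Part (iii) is due to Kövari and Pommerenke [14]; see also [3].

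**Lemma 1.**

*(i) If $\psi$ maps the unit disc conformally onto a domain that is starlike with respect to $\psi(0)=0$, then $\operatorname{Re}\big(t\psi'(t)/\psi(t)\big)>0$.*

*(ii) A holomorphic function on the unit disc with positive real part and value 1 at 0 has Taylor coefficients of modulus at most 2.*

*(iii) For convex $K$, we have $|P_n(\Lambda(t))-t^{-n}|\le1$ for all $n\ge1$ and $0<|t|<1$.*

## 4 The proposed algorithm

Each iteration of Algorithm 1 evaluates $F$ once and a resolvent once.

> **Algorithm 1.** Inertial proximal algorithm with Faber weights (iPiaf)
>
> - *Problem:* (3), together with a shape $K$.
> - *Step size parameters:* $a_n$ and $b_n$ as above, and $\gamma_n=b_n/a_n$.
> - *Initialization:* Choose $x^0$ in the domain of $F$.
> - *Iterations* ($n\ge1$): With $p^k=F(x^k)$, update
>
> $$w^n=x^0-\frac1{a_n}\Big(\sum_{k=0}^{n-1}a_kb_{n-k}\,p^k+\sum_{k=1}^{n-1}a_{n-k}b_k\,s^k\Big),$$
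>
> $$x^n=J_{\gamma_nB}(w^n),\qquad s^n=\frac{w^n-x^n}{\gamma_n}.$$

Eliminating $w^n$ gives

$$a_n(x^n-x^0)+\sum_{k=0}^{n-1}a_kb_{n-k}\,\big(p^k+s^{n-k}\big)=0. \tag{5}$$

Thus the vectors $s^k\in B(x^k)$ receive the same weights as the values of $F$, but in reverse order. For a general shape, all earlier $p^k$ and $s^k$ are stored. For ellipses and segments, the algorithm reduces to the two-step recursion (10) below.

### 4.1 Convergence analysis

We first bound the coefficients. In particular, the step sizes are positive.

**Lemma 2.** *For every shape $K$, the following hold.*

*(i) $\operatorname{Re}\big[\chi(t)(\lambda-\Lambda(t))\big]>0$ for $\lambda\in K$ and $|t|<1$.*

*(ii) $|\chi_n|\le4/\Delta$ for all $n$.*

*(iii) $|a_n-\rho^{-n}|\le1$ and $a_n\ge(1-\rho)\rho^{-n}$ for all $n\ge 0$.*

*(iv) $\mu/R^2\le\gamma_n\le1/\mu$ for all $n\ge1$.*

*Proof.* (i) Let $\lambda\in K$. If $z\notin K$, then $\lambda+\tau(z-\lambda)\notin K$ for all $\tau\ge1$, by convexity. So $\psi=1/(\lambda-\Lambda)$ maps the disc conformally onto a starlike domain. By Lemma 1(i), $t\psi'/\psi=P(t,\lambda)$ has positive real part. The same is true of its reciprocal $\chi(\lambda-\Lambda)$.

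(ii) Take $\lambda_1,\lambda_2\in K$ at distance $\Delta$. By (i) and Lemma 1(ii), both functions $\chi(\lambda_j-\Lambda)$ have coefficients of modulus at most 2. Their difference is $(\lambda_1-\lambda_2)\chi$.

(iii) The case $n=0$ is clear. For $n\ge1$, put $t=\rho$ in Lemma 1(iii) and use $1\le\rho^{1-n}$.

(iv) By Lemma 1(iii), the zeros $\lambda_1,\dots,\lambda_n$ of $P_n$ lie in $K$. The identity $\partial_\lambda P(t,\lambda)=-t\,\partial_t(\lambda-\Lambda(t))^{-1}$ gives $P_n'(0)=-nb_n$. Therefore

$$\gamma_n=-\frac{P_n'(0)}{nP_n(0)}=\frac1n\sum_{j=1}^n\operatorname{Re}\frac1{\lambda_j},$$

and every summand lies in $[\mu/R^2,1/\mu]$. □

**Lemma 3.** *Let $W(A)\subset K$. On finitely supported sequences $v=(v_0,v_1,\dots)$ in $X$, the quadratic form*

$$N(v)^2:=\sum_{k\le j}\langle P_{j-k}(A)v_k,v_j\rangle$$

*is nonnegative. Hence $N$ is a seminorm.*

*Proof.* Apply Lemma 2(i) with $\lambda=\langle Az,z\rangle$ for complex unit vectors $z$. It shows that $\chi(t)(A-\Lambda(t)I)$ has positive definite Hermitian part. So does its inverse $P(t,A)=\sum_nP_n(A)t^n$, which is holomorphic in the disc.

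Let $V(\theta)=\sum_kv_ke^{\mathrm ik\theta}$ and $0<r<1$. Then

$$0\le\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big\langle P(re^{\mathrm i\theta},A)V(\theta),V(\theta)\big\rangle\,d\theta=\sum_{k\le j}r^{j-k}\langle P_{j-k}(A)v_k,v_j\rangle .$$

Letting $r\to1$ proves the claim. □

We state the main estimate for an *inexact run* of Algorithm 1. In such a run, the $p^k$ are arbitrary vectors, and $x^n$ is any point with $\|x^n-J_{\gamma_nB}(w^n)\|\le\pi_n$. The formulas for $w^n$ and $s^n$ are unchanged, so (5) still holds.

**Theorem 1.** *Let $K$ be a shape, $B$ maximal monotone, $x^*$ a solution of (3), and $A$ a linear map with $W(A)\subset K$. For an inexact run, put*

$$e^k:=p^k-F(x^*)-A(x^k-x^*).$$

*Then, for every $n\ge1$, both $\|x^n-x^*\|$ and $\gamma_n\|s^n-s^*\|$ are at most*

$$\frac2{a_n}\Big(\|x^0-x^*\|+\sum_{k=1}^na_k\pi_k+\frac4\Delta\sum_{k=0}^{n-1}(n-k)\,a_k\|e^k\|\Big). \tag{6}$$

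*In particular, if $F$ is affine with linear part $A$ and the run is exact, then*

$$\|x^n-x^*\|\le\frac2{a_n}\|x^0-x^*\|\le\frac{2\rho^n}{1-\rho^n}\|x^0-x^*\|. \tag{7}$$

*Proof.* Put $d=x^0-x^*$ and $\xi_n=a_n(x^n-x^*)$. Consider the formal power series

$$\xi(t)=\sum_{n\ge0}\xi_nt^n,\qquad \sigma(t)=\sum_{n\ge1}b_n(s^n-s^*)t^n,\qquad E(t)=\sum_{n\ge0}a_ne^nt^n .$$

Since $p^k+s^{n-k}=A(x^k-x^*)+e^k+(s^{n-k}-s^*)$, equation (5) reads

$$\xi-ad+b(A\xi+E)+a\sigma=0 .$$

We divide by $a$ and use $(I+bA)/a=\chi(A-\Lambda I)=P(t,A)^{-1}$. This gives

$$\xi=P(t,A)\,v,\qquad v:=d-\sigma-\chi E .$$

The coefficients of $v$ are $v_0=d$ and, for $n\ge1$,

$$v_n=-b_n(s^n-s^*)-\eta_n,\qquad \eta_n:=\sum_{k<n}\chi_{n-k}a_ke^k .$$

Let $w_*^n=x^*+\gamma_ns^*$. The vector $u_n:=\xi_n-v_n$ then has the two representations

$$u_n=\sum_{k<n}P_{n-k}(A)v_k=a_n(w^n-w_*^n)+\eta_n. \tag{8}$$

We show that $N_n:=N(v_0,\dots,v_n,0,\dots)$ can grow only through the errors. By the first representation in (8), every $z\in X$ satisfies

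$$N(v_0,\dots,v_{n-1},z,0,\dots)^2=N_{n-1}^2+\langle u_n+z,z\rangle. \tag{9}$$

The left side is nonnegative by Lemma 3. Choosing $z=-u_n/2$ yields $\|u_n\|\le2N_{n-1}$.

Next, define

$$\hat\xi_n:=a_n\big(J_{\gamma_nB}(w_*^n+u_n/a_n)-x^*\big),\qquad \hat v_n:=\hat\xi_n-u_n .$$

Firm nonexpansiveness gives $\langle\hat\xi_n,\hat v_n\rangle\le0$. So (9) with $z=\hat v_n$ is at most $N_{n-1}^2$. By the second representation in (8) and nonexpansiveness,

$$\|v_n-\hat v_n\|=\|\xi_n-\hat\xi_n\|\le\delta_n:=\|\eta_n\|+a_n\pi_n .$$

A sequence whose only nonzero entry is $z$ has seminorm $\|z\|$. Hence $N_0=\|d\|$, and the triangle inequality gives $N_n\le N_{n-1}+\delta_n$.

Finally, $J_{\gamma_nB}$ and $I-J_{\gamma_nB}$ are nonexpansive. So both quantities in the theorem are at most $\|w^n-w_*^n\|+\pi_n$. By (8),

$$a_n\big(\|w^n-w_*^n\|+\pi_n\big)\le2N_{n-1}+\delta_n\le2\Big(\|d\|+\sum_{j=1}^n\delta_j\Big).$$

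Lemma 2(ii) gives $\sum_{j\le n}\|\eta_j\|\le\frac4\Delta\sum_{k<n}(n-k)a_k\|e^k\|$, which proves (6). The last inequality in (7) follows from Lemma 2(iii). □

*Remark 1.* For affine $F$, the vector $e^k$ is the error in the evaluation of $F$. Lemma 2(iii) gives $a_k/a_n\le2\rho^{n-k}/(1-\rho)$. Bounded errors therefore do not accumulate, and errors of size $\mathcal O(r^k)$ with $\rho<r<1$ give $\|x^n-x^*\|=\mathcal O(r^n)$.

For nonlinear $F$, we treat the Taylor remainder as an error. A safeguard provides global convergence.

> **Algorithm 2.** Safeguarded iPiaf
>
> - *Problem:* (3) and a shape $K$, where $F$ is $\nu$-strongly monotone ($\nu>0$) and $M$-Lipschitz on $\operatorname{dom}B$.
> - *Initialization:* Choose $y^0\in\operatorname{dom}B$ and put $\alpha=\nu/M^2$.
> - *Runs* ($j\ge1$): Compute $y^j=J_{\alpha B}(y^{j-1}-\alpha F(y^{j-1}))$. Run Algorithm 1 from $x^0=y^j$. Abort the run and go to $j+1$ as soon as $\|F(x^n)+s^n\|>j/n$.

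**Theorem 2.** *In the setting of Algorithm 2, suppose that*

$$F(x)=F(x^*)+A(x-x^*)+o(\|x-x^*\|)\qquad(x\to x^*,\ x\in\operatorname{dom}B),$$

*where $W(A)\subset K$. Then only finitely many runs are aborted. Let $\tilde x^n$ be the output of the $n$-th resolvent evaluation, counted over the whole algorithm. For every $\varepsilon>0$ there is a constant $C$, depending on $\varepsilon$, the problem and $y^0$, such that*

$$\|\tilde x^n-x^*\|\le C(\rho(K)+\varepsilon)^n\qquad\text{for all }n.$$

*Proof.* For $\tau\in(1,1/\rho)$, choose $\delta>0$ with

$$\frac{8\delta}\Delta\sum_{i\ge1}i\tau^{-i}\le\frac12 .$$

Let $U$ be a ball around $x^*$ in which the remainder has norm at most $\delta\|x-x^*\|$. Within one run, put $\zeta_0=\|x^0-x^*\|$ and

$$\zeta_n=a_n\max\{\|x^n-x^*\|,\ \gamma_n\|s^n-s^*\|\}.$$

Suppose first that $4\zeta_0/(1-\rho)$ is smaller than the radius of $U$. We claim that $\zeta_n\le4\zeta_0\tau^n$ for all $n$. If this holds for all $k<n$, then Lemma 2(iii) shows that these $x^k$ lie in $U$. Hence $a_k\|e^k\|\le\delta\zeta_k$, and (6) gives

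$$\zeta_n\le2\zeta_0+\frac{8\delta}\Delta\sum_{k<n}(n-k)\zeta_k\le2\zeta_0+2\zeta_0\tau^n .$$

This proves the claim. With Lemma 2(iv), it follows that

$$\|F(x^n)+s^n\|\le\Big(M+\frac{R^2}\mu\Big)\frac{4\zeta_0}{1-\rho}(\tau\rho)^n .$$

The map $y^{j-1}\mapsto y^j$ fixes $x^*$ and contracts with factor $\sqrt{1-\nu^2/M^2}$. For large $j$, the last estimate therefore applies to run $j$, and its right side is below $j/n$ for all $n$. So some run is never aborted.

In that run, strong monotonicity gives $\nu\|x^n-x^*\|\le\|F(x^n)+s^n\|\to0$. For any $\tau\in(1,1/\rho)$, all but finitely many iterates thus lie in the corresponding ball $U$. By (6), there is a constant $C_1$ with

$$\zeta_n\le C_1(n+1)+\frac{8\delta}\Delta\sum_{k<n}(n-k)\zeta_k\qquad\text{for all }n\ge 0.$$

Induction gives $\zeta_n\le C_2\tau^n$ with $C_2=2C_1\sup_n(n+1)\tau^{-n}$. Choose $\tau$ with $\tau\rho\le\rho+\varepsilon$ and apply Lemma 2(iii). The finitely many steps before this run affect only the constant. □

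We now turn to special shapes. Let $K$ be a filled, possibly degenerate, ellipse with center $c_0$, horizontal semi-axis $c(1-\omega)$ and vertical semi-axis $c(1+\omega)$, where $|\omega|\le1$. Then $\Lambda(t)=-c/t+c_0+c\omega t$ and

$$-t\Lambda(t)/c=(1-t/\rho)(1+\omega\rho t).$$

Partial fractions give, for $n\ge1$,

$$\rho=\frac{2c}{c_0+\sqrt{c_0^2+4\omega c^2}},\qquad a_n=\rho^{-n}+(-\omega\rho)^n,\qquad b_n=\frac{\rho^{-n}-(-\omega\rho)^n}{\sqrt{c_0^2+4\omega c^2}} .$$

Multiplying the generating function of (5) by $-t\Lambda(t)/c$ gives

$$\Big(1-\frac{c_0}ct-\omega t^2\Big)\sum_{n\ge0}a_nx^nt^n+\frac tc\sum_{n\ge0}a_np^nt^n+(1+\omega t^2)\Big(\sum_{n\ge1}b_ns^nt^n-x^0\Big)=0 .$$

Comparing coefficients, we see that Algorithm 1 is the two-step method

$$a_nw^n=\frac{a_{n-1}}c\big(c_0x^{n-1}-F(x^{n-1})\big)+\omega r^{n-2},\qquad x^n=J_{\gamma_nB}(w^n),\qquad r^n=a_n(2x^n-w^n), \tag{10}$$

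for $n\ge1$, with $r^{-1}=0$ and $r^0=2x^0$. It stores a fixed number of vectors.

The case $\omega=-1$ gives the conclusion of [21, Theorem 1], for Algorithm 2 in place of iPiasco.

**Corollary 1.** *In (1), assume that $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}g$ and differentiable at $x^*$, and that the eigenvalues of $\nabla^2f(x^*)$ lie in $[l,L]$. Then Algorithm 2 with $K=[l+m,L+m]$ converges with rate $q+\varepsilon$ for every $\varepsilon>0$. Each step uses one gradient and one proximal map of $g$.*

*Proof.* Take $F=\nabla f+mI$, $B=\partial g-mI$, $\nu=l+m$ and $M=L+m$. The formulas above give $\rho=q$ and

$$\gamma_n=\frac{1-q^{2n}}{1+q^{2n}}\,\frac1{\sqrt{(l+m)(L+m)}} .$$

Thus $\gamma_nm<1$ and $\alpha m<1$, so (4) applies to every resolvent. Theorem 2 gives the rate. □

*Remark 2.* For $m=0$, the recursion (10) tends, as $n\to\infty$, to

$$x^{n+1}=\operatorname{prox}_{\gamma g}\big(x^n-\alpha\nabla f(x^n)+\beta(x^n-x^{n-1})+\beta\gamma s^{n-1}\big),\qquad\gamma=\frac\alpha{1-\beta},$$

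where $\alpha$ and $\beta$ now denote the parameters of iPiasco. So the inertia also acts on the subgradient, and the proximal step is longer.

Shapes with a corner give orders of complexity between the square root of the condition number and the condition number itself.

**Corollary 2.** *Fix $\theta\in[0,\pi/2]$, let $K_0=\{re^{\mathrm i\phi}:0\le r\le1,\ |\phi|\le\theta\}$, and let $K=\mu+LK_0$ with $L\ge\mu>0$. If $F$ is affine with $W(A)\subset K$ and $B$ is maximal monotone, then Algorithm 1 reduces the distance to $x^*$ by a factor $\varepsilon\le1/2$ within*

$$\mathcal O\Big((L/\mu)^{\frac{\pi}{2(\pi-\theta)}}\log\frac1\varepsilon\Big)$$

*iterations. The constant depends only on $\theta$.*

*Proof.* Let $\Lambda_0$ be the exterior conformal map of $K_0$, normalized as in Definition 1, and put $\Gamma=-\log|\Lambda_0^{-1}|$. Then $\log(1/\rho)=\Gamma(-\mu/L)$. The function $\Gamma$ is positive and harmonic outside $K_0$, and it vanishes at the boundary.

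Near the vertex, the coordinate $z=(-\lambda)^{\pi/(2(\pi-\theta))}$ turns the exterior of $K_0$ into a half-disc. By reflection, $\Gamma$ extends harmonically across the diameter, and its normal derivative there is positive. Hence $\log(1/\rho)$ lies between two positive multiples of $(\mu/L)^{\pi/(2(\pi-\theta))}$. Now apply (7). □

For example, $\theta=\pi/4$ gives the exponent $2/3$ for affine variational inequalities over any closed convex set.

### 4.2 A worst-case problem

The rate $\rho(K)$, and with it the order in Corollary 2, cannot be improved. We replace the tridiagonal matrix of Nesterov's worst-case function [20] by the Toeplitz matrix with symbol $\Lambda$, and use the standard resisting oracle [19]. In the next theorem, a method accesses $F$ only by evaluating it. In particular, it cannot multiply by $A^\top$.

**Theorem 3.** *Let $K$ be a shape, $n\ge1$ and $0<\eta<1$, and let $\dim X$ be sufficiently large in terms of these. Consider a deterministic method that starts at $x^0=0$, evaluates $F$ at $n$ adaptively chosen points, and returns $\hat x$. Then there is an affine $F$ with $W(A)\subset K$ such that, for $B=0$,*

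$$\|\hat x-x^*\|\ge(1-\eta)\rho^n\|x^0-x^*\|>0 .$$

*Proof.* Put $c_{-1}=-c$, and $c_k=0$ for $k<-1$. For $N>n$, let $T=(c_{k-j})_{0\le j,k<N}$, where $j$ is the row index. For a unit vector $v\in\mathbb C^N$,

$$\langle Tv,v\rangle=\lim_{r\to1}\frac1{2\pi}\int_0^{2\pi}\Lambda(re^{\mathrm i\theta})\Big|\sum_kv_ke^{-\mathrm ik\theta}\Big|^2d\theta .$$

The integral is an average of points whose distance to $K$ tends to 0 uniformly. Hence $W(T)\subset K$, and so $\|T^{-1}\|\le1/\mu$.

Let $\bar x$ solve $T\bar x=(c/\rho,0,\dots,0)^\top$. Since $\Lambda(\rho)=0$, the infinite sum $\sum_{k\ge0}c_{k-j}\rho^k$ equals $c/\rho$ for $j=0$ and vanishes for $j\ge1$. Cauchy's estimate gives $|c_k|\le R$. Truncating the sums at $N$ therefore shows that

$$\big\|\bar x-(\rho^k)_{k<N}\big\|\le\frac{R\sqrt N\rho^N}{\mu(1-\rho)} .$$

For large $N$, it follows that $\sum_{k\ge n}\bar x_k^2\ge(1-\eta)^2\rho^{2n}\|\bar x\|^2$.

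Let $\dim X\ge N+n+1$. For a matrix $U$ with orthonormal columns $u_0,\dots,u_{N-1}\in X$, set

$$A=UTU^\top+\mu(I-UU^\top),\qquad F(x)=Ax-\frac c\rho u_0 .$$

Then $W(A)\subset K$ and $x^*=U\bar x$.

Denote the query points by $y_0,\dots,y_{n-1}$, and put $y_n=\hat x$. After seeing $y_k$, we choose $u_k$ orthogonal to $y_0,\dots,y_k$ and to the earlier columns. We choose the remaining columns orthogonal to all of $y_0,\dots,y_n$. Then $U^\top y_k$ is supported on indices below $k$, and $TU^\top y_k$ on indices at most $k$. So $F(y_k)$ depends only on columns that are already fixed, and the construction is consistent.

Finally, $\hat x\perp u_k$ for all $k\ge n$. Hence $\|\hat x-x^*\|^2\ge\sum_{k\ge n}\bar x_k^2$. □

We have $\min\{1,2\rho^n/(1-\rho^n)\}\le3\rho^n$, and a method may always return $x^0$. Thus, for affine problems with shape $K$, *the dimension-free minimax relative error after $n$ evaluations lies between $\rho^n$ and $3\rho^n$*. Additional resolvent evaluations cannot improve on the lower bound, because it uses $B=0$.

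### 4.3 The exact rate for structured convex problems

We return to (1) and assume that

$$f(x)=\varphi(Dx)+\frac l2\|x\|^2,\qquad\|D\|^2\le L-l. \tag{11}$$

Here $D\colon X\to Y$ is a linear map between Euclidean spaces, and $\varphi\colon Y\to\mathbb R$ is convex with 1-Lipschitz gradient. Any other Lipschitz constant can be absorbed into $D$. Put $\bar m=l+m$ and $G=g+\frac l2\|\cdot\|^2$.

The primal–dual optimality system has a linear forward operator, however far $f$ is from being quadratic. Its shape is a vertical segment, with rate $\sqrt q$. For this shape, (10) splits into two independent chains, and only one of them has to be computed.

> **Algorithm 3.** Primal–dual iPiaf
>
> - *Problem:* (1) with (11), and $q$, $\kappa$ as in (2).
> - *Step size parameters* ($n\ge1$):
>
> $$a_n=\frac{1+(-q)^n}{q^{n/2}},\qquad\gamma_n=\frac1{\sqrt\kappa}\,\frac{1-(-q)^n}{1+(-q)^n}.$$
>
> - *Initialization:* Choose $z^0\in X$. Set $r^0=2z^0$, $z^1=\nabla\varphi(Dz^0)$ and $r^1=a_1(2z^1-Dz^0)$.
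> - *Iterations* ($n\ge2$): Let $(S_n,\psi_n)=(D^\top/\bar m,\ G/\bar m)$ for even $n$, and $(S_n,\psi_n)=(-D,\ \varphi^*)$ for odd $n$. Update
>
> $$w^n=\frac1{a_n}\Big(r^{n-2}-\frac{2a_{n-1}}{\sqrt{\kappa-1}}S_nz^{n-1}\Big),$$
>
> $$z^n=\operatorname{prox}_{\frac{\gamma_n}{1-\gamma_n}\psi_n}\Big(\frac{w^n}{1-\gamma_n}\Big),\qquad r^n=a_n(2z^n-w^n).$$

Since $\sqrt\kappa=(1+q)/(1-q)$, we have $\gamma_1=1$ and $0<\gamma_n<1$ for $n\ge2$. The proximal maps of $G$ and of the conjugate $\varphi^*$ reduce to those of $g$ and $\varphi$, by rescaling and by Moreau's identity. Computing $z^{2k}\in X$ takes $k$ products with each of $D$ and $D^\top$, $k$ proximal maps of $g$, $k-1$ proximal maps of $\varphi$, and one gradient of $\varphi$.

**Theorem 4.** *Let $k\ge1$.*

*(a) For every problem (1) of the form (11), Algorithm 3 satisfies*

$$\|z^{2k}-x^*\|\le\frac{2q^k}{1+q^{2k}}\,\|z^0-x^*\| .$$

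*(b) No deterministic method that multiplies by each of $D$ and $D^\top$ at most $k$ times, and has no other access to $D$, guarantees a smaller factor in all dimensions. This holds even if the method knows $\varphi$ and $g$ completely.*

*Proof.* (a) Equip $X\times Y$ with the inner product $\bar m\langle x,x'\rangle+\langle y,y'\rangle$, and define

$$S(x,y)=\Big(\frac{D^\top y}{\bar m},-Dx\Big),\qquad F=I+S,\qquad B(x,y)=\Big(\frac{\partial G(x)}{\bar m}-x\Big)\times\big(\partial\varphi^*(y)-y\big).$$

Both $G/\bar m$ and $\varphi^*$ have convexity modulus 1, so $B$ is maximal monotone. With $y^*=\nabla\varphi(Dx^*)$, the pair $(x^*,y^*)$ solves (3).

The operator $S$ is skew-adjoint, and $\|S\|^2\le(L-l)/\bar m=\kappa-1$. Hence $W(I+S)$ lies in the segment with endpoints $1\pm\mathrm i\sqrt{\kappa-1}$. This is the ellipse with $c_0=1$, $\omega=1$ and $c=\sqrt{\kappa-1}/2$. Its rate is $\rho=\sqrt q$, and its coefficients $a_n,\gamma_n$ are those of Algorithm 3.

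In (10) we now have $c_0I-F=-S$, and the resolvent acts on the two components separately. So the $X$-component of step $n$ depends only on the $Y$-component of step $n-1$ and the $X$-component of step $n-2$. The same holds with $X$ and $Y$ exchanged. Consequently, the chain $x^0,y^1,x^2,y^3,\dots$ does not depend on $y^0$.

Since $a_1=1/c$ and $\gamma_1=1$, its first step is $Dx^0\in\partial\varphi^*(y^1)$, that is, $y^1=\nabla\varphi(Dx^0)$. By (4) with modulus 1, its later steps are those of Algorithm 3. Thus the chain is $z^0,z^1,z^2,\dots$.

For the analysis we may therefore take $y^0=y^*$. Then (7) gives

$$\sqrt{\bar m}\,\|z^{2k}-x^*\|\le\frac2{a_{2k}}\sqrt{\bar m}\,\|z^0-x^*\|,$$

and $a_{2k}=q^{-k}+q^k$.

(b) We adapt the classical Chebyshev argument [19]. For small $\delta>0$, let $\lambda_0<\dots<\lambda_k$ be the extremal points of the Chebyshev polynomial $C_k$ of the interval $[\bar m+\delta,L+m]$, normalized to have maximum modulus 1 there. Let $\ell_j$ be the value at 0 of the $j$-th Lagrange basis polynomial for these nodes. The $\ell_j$ are nonzero and alternate in sign. Hence $\tau:=\sum_j|\ell_j|=|C_k(0)|$.

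Put $H=\operatorname{diag}(\lambda_j)$ and $\bar x_j=\sqrt{|\ell_j|/\tau}$, so that $\|\bar x\|=1$. Every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies

$$1=\sum_j\ell_jp(\lambda_j)\le\tau\|p(H)\bar x\|. \tag{12}$$

Let $D_0=(H-\bar mI)^{1/2}$ and $\bar y=D_0^{-1}H\bar x$. For the operator $D_0$ and the functions $\varphi=\frac12\|\cdot-\bar y\|^2$ and $g=\frac m2\|\cdot\|^2$, the minimizer is $\bar x$.

Orthonormalize $H\bar x,\dots,H^{k+1}\bar x$ to $u_0,\dots,u_k$, and $\bar y,\dots,H^k\bar y$ to $v_0,\dots,v_k$. For $j<k$,

$$D_0^\top v_j\in\operatorname{span}(u_0,\dots,u_j),\qquad D_0u_j\in\operatorname{span}(v_0,\dots,v_{j+1}).$$

By (12), $|\langle\bar x,u_k\rangle|\ge1/\tau$.

We embed both bases isometrically into large spaces $X$ and $Y$ while the method runs from $z^0=0$. The operator $D$ is $D_0$ extended by zero. The image of $v_0$ is fixed in advance, which determines $\varphi$. When the method requests its $i$-th product with $D^\top$, we fix the images of $u_{i-1}$ and $v_i$, orthogonal to all queries made so far and to all images already fixed. By the span relations, every answer depends only on fixed images.

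At the end, we choose the remaining images, which include that of $u_k$, orthogonal to all queries and to the output. The error is then at least $1/\tau$, while $\|z^0-x^*\|=1$. As $\delta\to0$, the value $1/\tau$ tends to $2q^k/(1+q^{2k})$. □

*Remark 3.* A deterministic method that sees $f$ only through values and gradients has worst-case relative error at least $\kappa^{-1/4}(1-1/\sqrt\kappa)^k$ [9, Corollary 3]. For large $\kappa$ and high accuracy, Algorithm 3 needs about half as many iterations. There is no contradiction, because it uses the factorization (11) and the proximal map of $\varphi$.

*Remark 4.* Consider image denoising with a Huber regularizer of parameter $\epsilon$, a discrete gradient of squared norm at most 8, and a data term of modulus $m$. Then $\kappa=1+8/(\epsilon m)$, and the proximal map of $\varphi$ is explicit. The experiment in [21, Section 4.2.1] has $\kappa=81$ and $q=0.8$, and the rate quoted there for the primal–dual method [6] is $0.894$. That experiment has a quadratic data term. Theorem 4 gives the rate $0.8$ for every data term of the same modulus whose proximal map is available, including non-smooth and constrained ones.

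## 5 Conclusions

The rate proposed for iPiasco is one value of a conformal invariant. For affine operators with numerical range in a convex shape, this invariant remains the optimal rate when an arbitrary maximal monotone operator is added. The estimate tolerates inexact evaluations. For convex problems of the form (11), with both proximal maps available, the same theorem yields an algorithm that is exactly minimax optimal.

For nonlinear $F$, Theorem 2 is asymptotic, and by [9] its constant cannot be uniform over the class. For shapes other than ellipses, the memory of Algorithm 1 may grow with $n$. We have not determined the exact minimax constant for general shapes, and we have not tested the algorithms numerically. Estimating $K$ during the iteration is a natural next problem.
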